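# Minimax Estimation of Zero-Inflated Single-Index Quantile Curves Across the Change Point

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the zero-inflated quantile single-index model of Wang and Wang (2025), in which the conditional quantile curve is zero up to a subject-specific change point and positive beyond it. Existing theory gives upper bounds at one fixed quantile level. We determine the minimax rate, including logarithmic factors, as a function of the distance from the change point. One non-negative, non-crossing estimator attains this rate simultaneously at all interior covariate values and all levels bounded away from one. It adapts to the smoothness of the link and of the response density, and it does not require the index to be identified. We find the exact order of the window around the change point in which root-$n$ estimation is possible, and we derive the limiting distribution inside it. Above the change point, a local refit is asymptotically normal with an estimable variance.

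## 1 Introduction

Microbial abundances and medical expenditures are zero for many subjects and widely dispersed among the rest. The conditional quantile curve of such an outcome leaves zero at a change point that depends on the covariates. Across a heterogeneous population, a single quantile level can fall below the change point for some subjects, near it for others, and far above it for the remainder. A guarantee for the fitted curves should cover these situations together.

Ling et al. (2022) combined logistic regression for the zeros with linear quantile regression for the positive values. They joined the two fits by interpolating over a region of width $n^{-\delta}$. Wang and Wang (2025) replaced the linear part by a single-index model, fitted with the profile spline method of Ma and He (2016). Related work includes a rank score test (Wang, Ling and Wang, 2025) and a copula-based two-part estimator, which uses the same interpolation and is proved consistent (Lyu, Belalia and Hussein, 2026).

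The result we improve is Theorem 3 of Wang and Wang (2025). It assumes a link of smoothness $r>3/2$ and treats one fixed level and covariate value. Above the change point it gives the rate $J_n^{1/2}n^{-1/2}+J_n^{-r}$ for $J_n$ spline functions, with no limiting distribution. At the change point it gives a root-$n$ limit for $\delta=1/4$, but only the nonparametric rate for the recommended $\delta=0.499$. It does not treat levels approaching the change point, and it has no lower bound. Those levels are difficult because the link shrinks to zero there, so information about the index disappears.

General single-index theory does not fill this gap. Wu, Yu and Yu (2010), Kong and Xia (2012) and Ma and He (2016) work at a fixed level with an identified index. Adaptive pointwise rates without identification were obtained by Goldenshluger and Lepski (2008) in Gaussian white noise, and by Lepski and Serdyukova (2014) for regression with symmetric additive errors and two covariates. The latter also showed that an unknown index costs a logarithmic factor; see Serdyukova (2026) for multi-index lower bounds. These problems have no change point.

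Our main result is the following. Let $s$ be the rescaled distance from the target level to the change point. When the response density is Lipschitz, as Wang and Wang assume, the minimax rate for every $r>0$ is

$$
n^{-1/2}+\min\left\{s\left(\frac{\log n}{n}\right)^{\frac{r}{3r+2}},\ \left(\frac{s\log n}{n}\right)^{\frac{r}{2r+1}}\right\}.
$$

We make three contributions. First, we construct an estimator that selects the index, the knots and the interpolation width from the data and attains this rate uniformly (Theorem 1). Second, we prove a matching lower bound at every $s$ (Theorem 2). Third, we obtain limiting distributions inside and beyond the root-$n$ window (Theorems 3 and 4). All four results also cover Hölder densities.

## 2 Methods

### 2.1 Notations and model

Let $Y\ge0$ be the response and $X\in\mathbb R^p$, $p\ge2$, the covariates. Put $\bar x=(1,x^\top)^\top$. Write $F(\cdot\mid x)$ for the distribution function of $Y$ given $X=x$ and $Y>0$, and $q_s(x)$ for its $s$th quantile, with $q_0=0$. The model is

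$$
\mathbb P(Y>0\mid X=x)=\pi(\gamma,x)=\frac{e^{\bar x^\top\gamma}}{1+e^{\bar x^\top\gamma}},\qquad q_s(x)=G_s(x^\top\beta_s),\quad |\beta_s|=1. \tag{2.1}
$$

The $\tau$th conditional quantile of $Y$ is then

$$
Q_Y(\tau\mid x)=q_{\Gamma(\tau;x,\gamma)}(x),\qquad \Gamma=d_+,\qquad d(\tau;x,\gamma)=1-\frac{1-\tau}{\pi(\gamma,x)}. \tag{2.2}
$$

The change point $\tau=1-\pi(\gamma,x)$ corresponds to $d=0$, and $\Gamma\le\tau$ always holds.

Fix a compact set $\mathcal X$ of target covariate values, a radius $\nu\in(0,1]$, a largest level $\bar\tau\in(0,1)$ and an integer order $m\ge1$. Let $B(x,\nu)$ denote the closed ball, and set $\mathcal X^+=\bigcup_{x\in\mathcal X}B(x,2\nu)$. We write $\ell=\log n$, and $|A|$ for the volume of a set $A$.

### 2.2 Estimation

We observe an i.i.d. sample $(x_i,y_i)$, $i\le n$. Let $\hat\gamma$ be the logistic maximum likelihood estimator, or zero if it does not exist.

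For the positive part, we choose the simplest fit whose residual signs pass a multiscale test. This principle is due to Davies and Kovac (2001); for quantile versions see Dümbgen and Kovac (2009) and Frick, Munk and Sieling (2014).

**Candidate fits.** For $h\in\mathcal H=\{3^{-j}:j\ge0\}$, let $\mathcal G_h(x)$ consist of the functions $z\mapsto\phi(\theta^\top(z-x))$, where $|\theta|=1$ and $\phi$ is a polynomial of degree less than $m$ on each cell $[(j-\frac12)h,(j+\frac12)h)$, $j\in\mathbb Z$. These classes are nested: $\mathcal G_h(x)\subset\mathcal G_{h/3}(x)$.

**Sign tests.** A *box* is a set $\{z:a_j^\top z\in J_j,\ j\le p\}$, where the $a_j$ are linearly independent and the $J_j$ are bounded intervals of any type, possibly single points. Define

$$
N(A)=\#\{i:x_i\in A,\ y_i>0\},\qquad S(A;g,t)=\sum_{i:\,x_i\in A,\ y_i>0}\big[\mathbf 1\{y_i\le g(x_i)\}-t\big].
$$

With $v_n=4(p+1)^2\ell$, call $g$ *$(t,\kappa)$-adequate on a ball $B$* if

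$$
|S(A;g,t)|\le\kappa tN(A)+2\sqrt{tN(A)v_n}+3v_n\quad\text{for every box }A\subset B. \tag{2.3}
$$

**Selection.** Given $x\in\mathcal X$ and $s\in(0,\bar\tau]$, let

$$
T_s=\{2^js:j\ge0\}\cap(0,\bar\tau],\qquad \kappa(w,h)=\sqrt{\ell/(nwh)}.
$$

A pair $(w,h)\in T_s\times\mathcal H$ is *admissible* if there are functions $g_t\in\mathcal G_h(x)$, $t\in T_s$, such that

1. $g_t=(t/w)g_w$ whenever $t\le w$;
2. each $g_t$ is $(t,\kappa(w,h))$-adequate on $B(x,2\nu)$.

Pairs with $\kappa(w,h)\ge1$ are admissible, with $g_t=0$. Choose an admissible pair $(\hat w,\hat h)$ with the largest product $wh$, and a corresponding family $(\hat g_t)$. Set $\tilde q_s(x)=\hat g_s(x)$.

The first condition is the interpolation of Ling et al. (2022). Here its width $w$ is selected jointly with the mesh $h$.

### 2.3 Construction of the quantile curve and a local refit

On the grid $t_j=j\bar\tau/n$, put $\hat q_0(x)=0$ and $\hat q_{t_j}(x)=\max\{0,\tilde q_{t_1}(x),\dots,\tilde q_{t_j}(x)\}$. Interpolate linearly between grid points, and define

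$$
\widehat Q_Y(\tau\mid x)=\hat q_{\hat s}(x),\qquad \hat s=\Gamma(\tau;x,\hat\gamma). \tag{2.4}
$$

This curve is non-negative, continuous and non-decreasing in $\tau$.

For inference above the change point we add a local polynomial quantile fit (Chaudhuri, 1991) on a thin slab. If $\hat s=0$, the refit is zero. Otherwise we proceed in two steps.

**Pilot direction.** Treat the first $\lfloor n/2\rfloor$ observations as the sample. Find the largest $h\in\mathcal H$ for which some $\check g\in\mathcal G_h(x)$ is $(\hat s,\kappa(\hat s,h))$-adequate on $B(x,2\nu)$. Extend the direction $\check\theta_1$ of $\check g$ to an orthonormal basis $\check\theta_1,\dots,\check\theta_p$.

**Refit.** For a bandwidth $h_n$ and $a=\nu/(4\sqrt p)$, use the coordinates

$$
\check\theta_1^\top(z-x)/h_n,\quad \check\theta_2^\top(z-x)/a,\quad\dots,\quad \check\theta_p^\top(z-x)/a .
$$

Let $R_n$ be the box on which they all lie in $[-1,1]$. Let $Z_i$ list their monomials of degree less than $m$ at $z=x_i$, starting with the constant. The sums below run over second-half observations with $x_i\in R_n$ and $y_i>0$.

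Define $\check Q_Y(\tau\mid x)$ as the first coordinate of a minimizer of $\sum\rho_{\hat s}(y_i-Z_i^\top b)$, where $\rho_t(u)=u(t-\mathbf 1\{u<0\})$. Following Powell (1991), estimate its variance by

$$
\hat\sigma^2=\hat s(1-\hat s)\,(\hat H^{-1}V\hat H^{-1})_{11},
$$

where

$$
V=\sum Z_iZ_i^\top,\qquad \hat H=\frac{\ell}{2\hat s}\sum\mathbf 1\{|y_i-\check g(x_i)|\le\hat s/\ell\}\,Z_iZ_i^\top .
$$

### 2.4 Assumptions for asymptotic properties

Let $0<r\le m$, $0<\alpha\le1$, $L\ge2$ and $\bar s=(1+\bar\tau)/2$. The class $\mathcal P(r,\alpha,L)$ consists of the laws with logistic $\mathbb P(Y>0\mid X)$ that satisfy the following.

**Assumption 1.**

(1.1) $|X|\le L$ and $|\gamma|\le L$. On $\mathcal X^+$, the law of $X$ has a Lebesgue density $p_X$ with values in $[1/L,L]$.

(1.2) For $z\in\mathcal X^+$, $F(\cdot\mid z)$ has a density $f(\cdot\mid z)\le L$. On $[0,q_{\bar s}(z)]$ this density is at least $1/L$ and satisfies $|f(y\mid z)-f(y'\mid z)|\le L|y-y'|^\alpha$.

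(1.3) For $s\le\bar\tau$, the single-index form in (2.1) holds on $\mathcal X^+$. With $k=\lceil r\rceil-1$, we have $|G_s^{(k)}(u)-G_s^{(k)}(u')|\le L|u-u'|^{r-k}$ on $[-L,L]$.

With $\alpha=1$, condition (1.2) is a uniform version of Assumptions (2.2), (2.3) and (3.3) of Wang and Wang (2025). Its lower bound is imposed only up to level $\bar s$, so heavy upper tails are allowed. Condition (1.3) is a uniform version of their (3.1), with $r>0$ in place of $r>3/2$.

We do not use their differentiability of $s\mapsto\beta_s$, their profile conditions (3.2) and (3.4), or any non-degeneracy of the index. Our design condition is not implied by theirs: they bound the density of the index, whereas we bound the joint density near the target points.

From now on, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $(p,m,\nu,\bar\tau,r,\alpha,L)$.

### 2.5 Asymptotic properties for estimation

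Define

$$
w_n=\left(\frac{\ell}{n}\right)^{\frac{r}{r(1+2\alpha)+1+\alpha}},\qquad 
\psi_n(s)=\min\left\{s\,w_n^{\alpha},\ \left(\frac{s\ell}{n}\right)^{\frac{r}{2r+1}}\right\}. \tag{2.5}
$$

The two terms agree at $s=w_n$, and the first is the smaller for $s<w_n$.

**Theorem 1.** *For all sufficiently large $n$ and every law in $\mathcal P(r,\alpha,L)$, the following bounds hold with probability at least $1-4n^{-2}$, simultaneously for all $x\in\mathcal X$ and all $s,\tau\in(0,\bar\tau]$:*

$$
|\hat q_s(x)-q_s(x)|\le C\psi_n(s), \tag{2.6}
$$

$$
|\widehat Q_Y(\tau\mid x)-Q_Y(\tau\mid x)|\le C\big\{|\hat\gamma-\gamma|+\psi_n(\Gamma(\tau;x,\gamma))\big\}. \tag{2.7}
$$

*In particular, uniformly over the class,*

$$
\sup_{x\in\mathcal X,\ \tau\le\bar\tau}\frac{|\widehat Q_Y(\tau\mid x)-Q_Y(\tau\mid x)|}{n^{-1/2}+\psi_n(\Gamma(\tau;x,\gamma))}=O_P(1).
$$

The estimator does not use $r$, $\alpha$ or $L$. The next theorem shows that knowing them would not improve the rate, even at a single point.

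**Theorem 2.** *Fix $x\in\mathcal X$, a vector $\gamma_0$ with $|\gamma_0|<L$, and a covariate law that satisfies (1.1) and has density at most $L$ on $\mathbb R^p$. Let $\mathcal P_n$ consist of the laws in $\mathcal P(r,\alpha,L)$ that have this covariate law, satisfy $|\gamma-\gamma_0|\le n^{-1/2}$, and have an index that is constant across levels. For all large $n$ and every $\tau\in[1-\pi(\gamma_0,x),\bar\tau]$, the following hold with $s=\Gamma(\tau;x,\gamma_0)$.*

*(i) With the infimum taken over all estimators,*

$$
\inf_T\sup_{\mathbb P\in\mathcal P_n}\mathbb P\Big(|T-Q_Y(\tau\mid x)|\ge c\{n^{-1/2}+\psi_n(s)\}\Big)\ge\frac13 .
$$

*(ii) If $\ell$ is replaced by $1$ in (2.5), the same bound holds even when the index is known and every $q_t$, $t\le\bar\tau$, has oscillation at least $ct$ on $B(x,\nu/4)$.*

Since $\psi_n$ is $1$-Lipschitz, replacing $\gamma_0$ by $\gamma$ changes the rate by at most a constant factor. Theorems 1 and 2(i) therefore match. Part (ii) shows that only the logarithms can be attributed to an unknown or weakly identified index.

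The solution of $\psi_n(s)=n^{-1/2}$ is

$$
b_n=\max\{n^{-1/2}w_n^{-\alpha},\ n^{-1/(2r)}/\ell\}.
$$

This gives up to three regimes.

| Distance from the change point | Minimax rate |
|---|---|
| $s\le b_n$ | $n^{-1/2}$ |
| $b_n<s<w_n$ (present only if $r\le1+\alpha$) | $s\,w_n^\alpha$ |
| $s\ge\max(b_n,w_n)$ | $(s\ell/n)^{r/(2r+1)}$ |

Uniform root-$n$ estimation is thus possible exactly when $s=O(b_n)$. For Lipschitz densities, and up to logarithms, $b_n$ equals $n^{-(r+2)/(6r+4)}$ if $r\le2$ and $n^{-1/(2r)}$ if $r\ge2$. The window is always wider, by a power of $n$, than the $n^{-1/2}$ uncertainty in the change point itself.

Inside the window, not knowing the positive part costs nothing to first order. Let $D=\mathbb E[\pi(1-\pi)\bar X\bar X^\top]$, with $\pi=\pi(\gamma,X)$, and put

$$
\xi_n(x)=\{1-\pi(\gamma,x)\}\,\bar x^\top\sqrt n(\hat\gamma-\gamma).
$$

**Theorem 3.** *Fix a law in $\mathcal P(r,\alpha,L)$ and a positive sequence $b_n'=o(b_n)$. Uniformly over $x\in\mathcal X$ and $\tau\le\bar\tau$ with $d=d(\tau;x,\gamma)\le b_n'$,*

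$$
\widehat Q_Y(\tau\mid x)=q_{\Gamma(\tau;x,\hat\gamma)}(x)+o_P(n^{-1/2}), \tag{2.8}
$$

$$
\sqrt n\{\widehat Q_Y(\tau\mid x)-Q_Y(\tau\mid x)\}=\frac{(\sqrt n\,d+\xi_n(x))_+-(\sqrt n\,d)_+}{f(0\mid x)}+o_P(1). \tag{2.9}
$$

*Fix $x$ and let $\xi\sim N(0,\{1-\pi(\gamma,x)\}^2\bar x^\top D^{-1}\bar x)$. If $\sqrt n\,d\to u\in\mathbb R$, the limit in distribution of (2.9) is $\{(u+\xi)_+-u_+\}/f(0\mid x)$. The limit is $\xi/f(0\mid x)$ if $\sqrt n\,d\to\infty$, and zero if $\sqrt n\,d\to-\infty$.*

The leading term in (2.8) is the maximum likelihood estimator of someone who knows every $G_s$ and $\beta_s$. The case $d=0$ recovers the limit that Wang and Wang obtain for $\delta=1/4$ and $r>3/2$.

Finally, we treat levels beyond the window.

**Theorem 4.** *Fix a law in $\mathcal P(r,\alpha,L)$, a point $x\in\mathcal X$ and levels $\tau_n\le\bar\tau$. Put $s_n=\Gamma(\tau_n;x,\gamma)$ and $\varsigma_n=\sqrt{s_n/(nh_n)}$. Let $\omega_n$ be the oscillation of $q_{s_n}$ on $B(x,\nu/4)$. Suppose that*

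$$
\frac{s_n}{w_n+h_n}\to\infty,\qquad \frac{nh_ns_n}{\ell}\to\infty,\qquad h_n^r=O(\varsigma_n),
$$

*and that either $\omega_n\equiv0$ or $\psi_n(s_n)+n^{-1/2}=O(\omega_nh_n)$. Then $\check Q_Y(\tau_n\mid x)-Q_Y(\tau_n\mid x)=O_P(\varsigma_n)$. If also $h_n^r=o(\varsigma_n)$, then*

$$
\{\check Q_Y(\tau_n\mid x)-Q_Y(\tau_n\mid x)\}/\hat\sigma\xrightarrow{d}N(0,1).
$$

**Corollary 1.** *Suppose that either*

*(a) $r>1$ and $\tau_n=\tau>1-\pi(\gamma,x)$ is fixed; or*

*(b) $r>2$, $n^{1/(2r)}s_n\to\infty$ and $\liminf\omega_n/s_n>0$.*

*Then $h_n=(s_n/n)^{1/(2r+1)}$ gives error $O_P\{(s_n/n)^{r/(2r+1)}\}$. Dividing this bandwidth by $\ell$ gives the normal limit of Theorem 4.*

Case (a) attains the best rate in Theorem 3(iii) of Wang and Wang (2025), with less smoothness and no identification condition. It also yields confidence intervals. There is no conflict with Theorem 2(i), because the corollary concerns one fixed law. All proofs are in the Supplement.

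### 2.6 Implementation details

The estimator (2.4) requires only the fixed choices $m$, $\nu$ and $\bar\tau$. It has no bandwidth, number of knots or exponent $\delta$ to tune. For fixed $n$, only finitely many pairs $(w,h)$ can be selected. The constraints are semialgebraic in the data, $x$ and the coefficients, so all choices can be made measurably.

The search for an admissible pair is non-convex, and we do not claim an efficient algorithm for it. Given the pilot direction, the refit is a linear program.

## 3 Discussion

The difficulty of estimating a zero-inflated quantile curve changes gradually with the level. Close to the change point, the logistic fit determines the error. Far from it, the link determines the error. For rough links there is an intermediate range, in which the smoothness of the response density enters the rate through interpolation across levels.

Our results concern interior covariate values, levels bounded away from one, and a response density that is positive at zero. Densities that vanish or diverge at zero need a separate analysis. Other open problems are a fast algorithm with the guarantee of Theorem 1 and a data-driven bandwidth for Theorem 4. This paper is theoretical and contains no numerical study.

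## Supplement: Proofs

### S1 Preliminary bounds

In S1–S3, "polynomial" means a polynomial of degree less than $m$. Put $\mu(z)=\pi(\gamma,z)p_X(z)$, so that $c\le\mu\le L$ on $\mathcal X^+$. We use three consequences of Assumption 1.

First, $\partial_sq_s(z)=1/f(q_s(z)\mid z)$ lies in $[1/L,L]$ and is $\alpha$-Hölder in $s\le\bar s$, with constant at most $L^4$. Hence, on $\mathcal X^+$,

$$
t/L\le q_t\le Lt,\qquad |q_t/t-q_w/w|\le L^4w^\alpha\qquad(0<t\le w\le\bar\tau). \tag{S1}
$$

Second, for a level $t\le\bar\tau$ define

$$
e(u,z)=\mu(z)\{F(q_t(z)+u\mid z)-t\},\qquad e_P(z)=e(P(z)-q_t(z),z).
$$

Since $\bar s-t\ge ct$,

$$
e(\cdot,z)\text{ is }C\text{-Lipschitz},\qquad u\,e(u,z)\ge0,\qquad |e(u,z)|\ge c\min(|u|,t). \tag{S2}
$$

Third, Taylor expansion of $G_t$ on each cell shows that, for every centre $z_0$,

$$
q_t\text{ is within }Lh^r\text{ of a member of }\mathcal G_h(z_0),\text{ uniformly on }\mathcal X^+. \tag{S3}
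$$

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-4n^{-2}$ on which the following hold for all $t\in(0,\bar\tau]$.*

*(a) If $B\subset\mathcal X^+$ is a ball, $0<\kappa\le1$ and $\sup_B|g-q_t|\le\kappa t/L$, then $g$ is $(t,\kappa)$-adequate on $B$.*

*(b) For every box $A\subset\mathcal X^+$ and every polynomial $P$, with $I=\int_Ae_P$,*

$$
\Big|\frac{N(A)}n-\int_A\mu\Big|\le C\Big(\sqrt{\frac{|A|\ell}{n}}+\frac\ell n\Big),\qquad
\Big|\frac{S(A;P,t)}n-I\Big|\le C\Big(\sqrt{\frac{(t|A|+|I|)\ell}{n}}+\frac\ell n\Big).
$$

*Proof.* (a) Condition on all $(x_i,\mathbf 1\{y_i>0\})$. For the positive observations in $\mathcal X^+$, the variables $U_i=F(y_i\mid x_i)$ are independent and uniform.

A box is an intersection of $2p$ half-spaces, so boxes pick out at most $(n+1)^{2p(p+1)}$ subsets of the sample. For one subset of size $N$, Bernstein's inequality gives

$$
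\mathbb P\Big(\Big|\sum(\mathbf 1\{U_i\le u\}-u)\Big|>\sqrt{2Nuv_n}+v_n\Big)\le2e^{-v_n}.
$$

Take a union bound over the subsets and over $u\in\{0,1/n,\dots,1\}$, and bracket other values of $u$ by this grid. With probability at least $1-2n^{-2}$, the deviation is then at most $\sqrt{2Nuv_n}+3v_n$ for all boxes and all $u\in[0,1]$. Taking left limits gives the same bound with $U_i<u$.

The hypothesis gives $|F(g(z)\mid z)-t|\le\kappa t$ on $B$. Therefore

$$
\mathbf 1\{U_i<t-\kappa t\}\le\mathbf 1\{y_i\le g(x_i)\}\le\mathbf 1\{U_i\le\min(1,t+\kappa t)\},
$$

and (2.3) follows.

(b) We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, put $\eta^2=4\{\log\mathbb S(2n)+\log(4n^2)\}/n$. Each of

$$
\mathbb P(W)-\mathbb P_n(W)\le\eta\sqrt{\mathbb P(W)},\qquad \mathbb P_n(W)-\mathbb P(W)\le\eta\sqrt{\mathbb P_n(W)}
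$$

holds for all $W$ in the class with probability at least $1-n^{-2}$. Together they give $|\mathbb P_n(W)-\mathbb P(W)|\le\eta\sqrt{\mathbb P(W)}+\eta^2$.

The sets $\{z\in A,\ y>0\}$ and $\{z\in A,\ 0<y\le P(z)\}$ form a VC class, so $\eta^2\le C\ell/n$. Their probabilities are $\int_A\mu$ and $I+t\int_A\mu$, respectively. Both bounds follow. ∎

### S2 A comparison lemma

The next lemma turns sign tests into a pointwise bound, whether or not the fitted direction is close to the true one.

**Lemma 2.** *There are constants $c_0\in(0,1]$ and $C$ such that the following holds on $\mathcal E$. Let $B=B(z_0,\nu)\subset\mathcal X^+$, $t\in(0,\bar\tau]$, $h\in\mathcal H$ and $\kappa(t,h)\le\kappa\le c_0$. Let $g$ be $(t,\kappa)$-adequate on $B$. Suppose that*

$$
\sup_B|g-g_1|\le\kappa t,\qquad \sup_B|q_t-g_2|\le\kappa t,
$$

*where $g_1\in\mathcal G_h(z')$ for some $z'$ and $g_2\in\mathcal G_h(z_0)$. Then $|g(z_0)-q_t(z_0)|\le C\kappa t$.*

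*Proof.* Translate so that $z_0=0$, and put $\varepsilon=\kappa t$. The condition on $\kappa$ gives $\sqrt{t|A|\ell/n}\le\varepsilon(|A|+h)$ and $\ell/n\le\varepsilon h$. Adequacy and Lemma 1(b) then give, for boxes $A\subset B$,

$$
|S(A;g,t)|\le Cn\varepsilon(|A|+h), \tag{S4}
$$

$$
\Big|\frac{S(A;P,t)}n-\int_Ae_P\Big|\le\frac12\Big|\int_Ae_P\Big|+C\varepsilon(|A|+h). \tag{S5}
$$

If $P$ is a constant with $|P|\le(L+2)t$, then $|\int_Ae_P|\le Ct|A|$. In that case Lemma 1(b) gives (S5) without the first term on the right.

*Step 1: comparison on one box.* Let $R\subset B$ be a box with $|R|\ge ch$. Let $P,P^*$ be polynomials and $\Delta=P-P^*$. Suppose that, for some $K\ge1$,

$$
\sup_R|P-g|\le K\varepsilon,\qquad \int_R|\Delta|\,|P^*-q_t|\le K\varepsilon\int_R|\Delta|. \tag{S6}
$$

We claim that $\sup_R|\Delta|\le C_K\varepsilon$ if $\kappa$ is small enough in terms of $K$.

For a box $A\subset R$, monotonicity gives

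$$
S(A;P-K\varepsilon,t)\le S(A;g,t)\le S(A;P+K\varepsilon,t).
$$

By (S4) and (S5), $\int_Ae_{P-K\varepsilon}\le C\varepsilon|R|$ and $\int_Ae_{P+K\varepsilon}\ge-C\varepsilon|R|$. The Lipschitz property in (S2) then gives $|\int_Ae_P|\le C_K\varepsilon|R|$.

Use affine coordinates that identify $R$ with $[0,1]^p$ up to its boundary. Since $u^k=\int_0^1\mathbf 1\{u\ge v\}\,d(v^k)$ for $k\ge1$, every monomial is an average of indicators of sub-boxes. On polynomials, the coefficient norm, the supremum norm and the $L^1$ norm are equivalent. Thus $|\int_Re_P\Delta|\le C_K\varepsilon\int_R|\Delta|$.

By (S2),

$$
e_P\Delta\ge c|\Delta|\min(|\Delta|,t)-C|\Delta|\,|P^*-q_t|.
$$

Hence $\int_R|\Delta|\min(|\Delta|,t)\le C_K'\varepsilon\int_R|\Delta|$.

Put $\lambda=2C_K'\varepsilon$, which is at most $t$ for small $\kappa$. Then $|\Delta|\min(|\Delta|,t)\ge\lambda|\Delta|-\lambda^2$, so the average of $|\Delta|$ over $R$ is at most $2\lambda$. Norm equivalence proves the claim.

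We use Step 1 below with finitely many constants $K$, none of which depends on $c_0$. This determines $c_0$.

*Step 2: nearly parallel directions.* Write $g_j(z)=\phi_j(\theta_j^\top z)$. The cells of both $\phi_j$ have length $h$, and $[-h/2,h/2)$ is a cell of $\phi_2$. Let $\delta=\{1-(\theta_1^\top\theta_2)^2\}^{1/2}$. Choose orthonormal coordinates in which

$$
\theta_1^\top z=z_1,\qquad \theta_2^\top z=(\theta_1^\top\theta_2)z_1+\delta z_2 .
$$

Recall that $a=\nu/(4\sqrt p)$, and suppose that $a\delta<h$. Take an interval $J\ni0$ of length $ah/4$ inside one cell of $\phi_1$. Let $R=\{z:z_1\in J,\ |z_j|\le a/4\text{ for }j\ge2\}$.

Then $R\subset B$, $|R|\ge ch$, and $|\theta_2^\top z|<h/2$ on $R$. So $g_1$ and $g_2$ are both polynomials on $R$. Step 1 with $P=g_1$ and $P^*=g_2$ proves the lemma in this case.

*Step 3: otherwise, $g_2$ is nearly constant on average.* Suppose that $a\delta\ge h$. Let $J_j$ be the union of the cells of $\phi_j$ that meet $[-a\delta,a\delta]$, so $J_j\subset[-2a\delta,2a\delta]$. Set

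$$
R=\{z:\theta_1^\top z\in J_1,\ \theta_2^\top z\in J_2,\ |z_j|\le a\text{ for }j\ge3\}.
$$

All coordinates are at most $4a$ in absolute value on $R$, so $R\subset B$. Also $|R|\asymp\delta$, and restricting either $\theta_j^\top z$ to one cell leaves a box of volume $\asymp h$. Under the uniform law on $R$, the variables $\theta_1^\top z$ and $\theta_2^\top z$ are independent.

Take a median of $g_1$ under this law, and let $\zeta$ be the nearest point to it in $[\inf_Rg_2,\sup_Rg_2]$. By (S1), $|\zeta|\le(L+1)t$ and $|g_2-\zeta|\le Ct$ on $R$. We show that

$$
\int_R|g_2-\zeta|\le C\varepsilon|R|. \tag{S7}
$$

Let $\chi=\mathbf 1\{g_1>\zeta\}-\mathbf 1\{g_2>\zeta\}$. If $\chi=1$ then $g>\zeta-\varepsilon$, and if $\chi=-1$ then $g\le\zeta+\varepsilon$. Hence

$$
\chi(z)\,[\mathbf 1\{y\le\zeta\}-t]\le\chi(z)\,[\mathbf 1\{y\le g(z)\}-t]+\mathbf 1\{\zeta-\varepsilon<y\le\zeta+\varepsilon\}.
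$$

Sum this over the positive observations in $R$. Each set $R\cap\{g_j>\zeta\}$ is a disjoint union of at most $C|R|/h$ boxes. By (S4), the first sum on the right is therefore at most $Cn\varepsilon|R|$.

The second sum on the right equals $S(R;\zeta+\varepsilon,t)-S(R;\zeta-\varepsilon,t)$. It is at most $Cn\varepsilon|R|$, by (S2) and the version of (S5) for constants. Applying that version box by box to the left side gives $\int_R\chi e_\zeta\le C\varepsilon|R|$. Since $|q_t-g_2|\le\varepsilon$,

$$
\int_R\chi(z)\,e(\zeta-g_2(z),z)\,dz\le C\varepsilon|R|.
$$

The integrand is non-negative: both factors are at most zero where $g_2>\zeta$, and both are at least zero elsewhere. On $\{g_1\le\zeta<g_2\}$ it is at least $c(g_2-\zeta)$, by (S2) and $|g_2-\zeta|\le Ct$. Independence now gives

$$
\frac{|R\cap\{g_1\le\zeta\}|}{|R|}\int_R(g_2-\zeta)_+\le C\varepsilon|R|.
$$

By the choice of $\zeta$, either the fraction is at least $1/2$ or the integral is zero. The same argument with $\chi=\mathbf 1\{g_1\ge\zeta\}-\mathbf 1\{g_2\ge\zeta\}$ and the set $\{g_2<\zeta\le g_1\}$ bounds $\int_R(\zeta-g_2)_+$. This proves (S7).

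*Step 4: from the average to the point.* Restrict $\theta_1^\top z$ to one cell of $J_1$. On the resulting box take $P=g_1$ and $P^*=\zeta$. Here $\Delta$ depends only on $\theta_1^\top z$, and $|P^*-q_t|\le|\zeta-g_2|+\varepsilon$. Independence and (S7) verify (S6). Applying Step 1 to every such cell gives $\sup_R|g_1-\zeta|\le C\varepsilon$, and hence $\sup_R|g-\zeta|\le C\varepsilon$.

Now apply Step 1 on $R\cap\{-h/2\le\theta_2^\top z<h/2\}$ with $P=\zeta$ and $P^*=g_2$. It gives $|g_2(0)-\zeta|\le C\varepsilon$. Thus $g(0)$ and $q_t(0)$ are both within $C\varepsilon$ of $\zeta$. ∎

### S3 Proof of Theorem 1

Work on $\mathcal E$, and fix $x\in\mathcal X$ and $s\in(0,\bar\tau]$.

*An admissible pair.* Let $w_*$ be the smallest element of $T_s$ that is at least $w_n$. It exists once $2w_n\le\bar\tau$. Put

$$
h_0=(w_*\ell/n)^{1/(2r+1)},\qquad \kappa_0=\kappa(w_*,h_0)=h_0^r/w_* .
$$

Since $w_*\ge\max(s,w_n)$, we have $\kappa_0\le\psi_n(s)/s\le w_n^\alpha\to0$. Moreover,

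$$
|q_t/t-q_{w_*}/w_*|\le C\kappa_0\qquad(t\in T_s,\ t\le w_*). \tag{S8}
$$

If $s\ge w_n$, then $t=w_*$ and (S8) is trivial. Otherwise $w_*\le2w_n$ and $\kappa_0\ge w_n^\alpha/2$, so it follows from (S1).

For a constant $\eta\le1$, choose $h_*\in\mathcal H$ with $\eta h_0/3<h_*\le\eta h_0$, and put $\kappa_*=\kappa(w_*,h_*)$. For $t\ge w_*$, let $g_t^*\in\mathcal G_{h_*}(x)$ be the approximation in (S3). For $t<w_*$, let $g_t^*=(t/w_*)g_{w_*}^*$.

By (S3) and (S8), $|g_t^*-q_t|\le C_0\kappa_0t$ on $\mathcal X^+$ for all $t\in T_s$, where $C_0\ge1$ does not depend on $\eta$. Take $\eta=(LC_0)^{-2}$. Then $LC_0\kappa_0\le\kappa_*\le C\kappa_0$, and Lemma 1(a) shows that $(w_*,h_*)$ is admissible for large $n$.

Consequently $\hat w\hat h\ge w_*h_*$ and $\kappa(\hat w,\hat h)\le\kappa_*$. In particular, every $\hat g_t$ is $(t,\kappa_*)$-adequate. Each application of Lemma 2 below takes $\kappa$ to be a constant multiple of $\kappa_*$, which is less than $c_0$ for large $n$. We prove that

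$$
|\hat g_s(x)-q_s(x)|\le C\kappa_*s. \tag{S9}
$$

*Case 1: $\hat h\ge h_*$.* Then $\hat g_{w_*}\in\mathcal G_{h_*}(x)$. Apply Lemma 2 with $(t,h)=(w_*,h_*)$ at every $z_0\in B(x,\nu)$, taking $g_2$ from (S3). This gives

$$
\sup_{B(x,\nu)}|\hat g_{w_*}-q_{w_*}|\le C\kappa_*w_*. \tag{S10}
$$

If $\hat w\ge w_*$, then $\hat g_s/s=\hat g_{w_*}/w_*$, and (S9) follows from (S8).

If $\hat w<w_*$, then (S8) and (S10) show that $q_{\hat w}$ is within $C\kappa_*\hat w$ of $(\hat w/w_*)\hat g_{w_*}$ on $B(x,\nu)$. The latter function belongs to $\mathcal G_{\hat h}(x)$. Use it as $g_2$ in Lemma 2, with $(t,h)=(\hat w,\hat h)$, $z_0=x$ and $g=g_1=\hat g_{\hat w}$. We obtain $|\hat g_{\hat w}(x)-q_{\hat w}(x)|\le C\kappa_*\hat w$. Since $\hat g_s/s=\hat g_{\hat w}/\hat w$, (S8) again gives (S9).

*Case 2: $\hat h<h_*$.* Then $\hat w>w_*$ and $L\hat h^r\le C\kappa_*\hat w$. Apply Lemma 2 with $(t,h)=(\hat w,\hat h)$ at every $z_0\in B(x,\nu)$, taking $g_2$ from (S3). This gives $|\hat g_{\hat w}-q_{\hat w}|\le C\kappa_*\hat w$ on that ball.

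Hence $\hat g_{w_*}=(w_*/\hat w)\hat g_{\hat w}$ is within $C\kappa_*w_*$ of $(w_*/\hat w)g_{\hat w}^*$ on $B(x,\nu)$. The latter function belongs to $\mathcal G_{h_*}(x)$. Use it as $g_1$ in Lemma 2, with $(t,h)=(w_*,h_*)$, $z_0=x$, $g=\hat g_{w_*}$ and $g_2=g_{w_*}^*$. We obtain $|\hat g_{w_*}(x)-q_{w_*}(x)|\le C\kappa_*w_*$. Since $\hat g_s/s=\hat g_{w_*}/w_*$, (S8) gives (S9).

*The whole curve.* We have shown that $|\tilde q_s(x)-q_s(x)|\le C\psi_n(s)$ for all $x$ and $s$. The running maximum preserves this bound on the grid, because $q_s$ and $\psi_n(s)$ are non-negative and non-decreasing.

Linear interpolation of the grid errors preserves it too, because $\psi_n$ is concave. The interpolation error of $q_s$ itself is at most $C\min(s,1/n)n^{-\alpha}$. This is at most $C\psi_n(s)$, since $w_n\ge1/n$. We have proved (2.6).

The gradient of $d$ in $\gamma$ is $(1-d)(1-\pi)\bar x$, which is bounded wherever $d\ge0$. Thus $|\hat s-\Gamma(\tau;x,\gamma)|\le C|\hat\gamma-\gamma|$. Both $q_s$ and $\psi_n(s)$ are Lipschitz in $s$, so (2.7) follows.

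Finally, (1.1) gives $\mathbb E\bar X\bar X^\top\succeq cI$. With probability tending to one uniformly over the class, the averaged logistic log-likelihood is therefore strongly concave on the unit ball around $\gamma$, with modulus at least $c$. Its gradient at $\gamma$ has second moment at most $C/n$. By concavity, $|\hat\gamma-\gamma|=O_P(n^{-1/2})$ uniformly. ∎

### S4 Proof of Theorem 2

We use Le Cam's argument. Suppose that a law and a mixture of laws have total variation distance at most $1/3$. Suppose also that the target has a common value under the mixture components, at distance $\Delta$ from its value under the first law. Then every estimator errs by at least $\Delta/2$ with probability at least $1/3$ under one of these laws.

It suffices to obtain separations $cn^{-1/2}$ and $c\psi_n(s)$ separately. Let $\mathbb P_0$ have parameter $\gamma_0$ and positive part uniform on $(0,1)$.

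*The parametric term.* Increase the intercept by $n^{-1/2}$. The Kullback–Leibler divergence between the two samples is at most $1/8$, so their total variation distance is at most $1/4$. The target equals $d$, whose derivative in the intercept is $(1-d)(1-\pi)\ge c$. The separation is thus at least $cn^{-1/2}$.

*The nonparametric term.* We localize the rotating-slab construction of Lepski and Serdyukova (2014) in the quantile level. Put

$$
w=\max(s,w_n),\qquad h=(w\ell/n)^{1/(2r+1)},\qquad M=\lceil h^{-1/2}\rceil .
$$

Then $h^r\le w^{1+\alpha}$, and $w\le\bar\tau$ for large $n$. Let $\theta_j=(\cos(j/M),\sin(j/M),0,\dots,0)^\top$ for $1\le j\le M$.

Fix a smooth function $K$ supported in $[-1,1]$ with $K(0)=1$. Fix a smooth function $\varphi$ with $\varphi(u)=u$ on $[0,1]$ and $\varphi=0$ on $[1/\bar\tau,\infty)$. For a small constant $\eta$, let $\mathbb P_j$ have parameter $\gamma_0$ and positive-part quantiles

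$$
q_t^{(j)}(z)=t+\eta h^r\varphi(t/w)\,K(\theta_j^\top(z-x)/h),\qquad 0\le t\le1 .
$$

The derivative in $t$ is within $C\eta h^r/w\le C\eta$ of one. Its $\alpha$-Hölder constant is at most $C\eta h^r/w^{1+\alpha}\le C\eta$. So these are the quantiles of a density $f_j$ on $[0,1]$ that satisfies (1.2). The links have Hölder constant at most $C\eta$, so $\mathbb P_j\in\mathcal P_n$. Under every $\mathbb P_j$, the target exceeds its value under $\mathbb P_0$ by

$$
\eta h^rs/w=\eta\,\psi_n(s).
$$

We have $|f_j-1|\le C\eta h^r/w$. Also $f_j=1$ unless $y\le w/\bar\tau$ and $z$ lies in $A_j=\{|\theta_j^\top(z-x)|\le h\}$. Since $nh^{2r}/w=\ell/h$, the sample likelihood ratios $\Lambda_j$ satisfy

$$
\mathbb E_0\Lambda_j\Lambda_k=\Big(1+\mathbb E\Big[\pi\int_0^1(f_j-1)(f_k-1)\,dy\Big]\Big)^n\le\exp\Big\{\frac{C\eta^2\ell}{h}\,\mathbb P(X\in A_j\cap A_k)\Big\}.
$$

The probability is at most $Ch$ if $j=k$. Otherwise it is at most $Ch^2M$, because the sine of the angle between the directions is at least $1/(2M)$. Therefore

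$$
\mathbb E_0\Big(\frac1M\sum_j\Lambda_j\Big)^2\le\frac{n^{C\eta^2}}{M}+\exp(C\eta^2\ell h^{1/2}).
$$

As $h\le(\ell/n)^{1/(2r+1)}$, the right side tends to one for small $\eta$, uniformly in $s$. The total variation distance from $\mathbb P_0$ to the mixture thus tends to zero. This proves (i).

*Known index.* Repeat both constructions with $\ell$ replaced by $1$ and a single direction $\theta$. The second moment of the likelihood ratio is now at most $e^{C\eta^2}$, which suffices for small $\eta$.

Under every law, multiply $Y$ by $1+\theta^\top(X-x)/(8L)$. This factor lies in $[3/4,5/4]$, and the multiplication changes neither the divergences nor the targets at $x$. Assumption 1 still holds for small $\eta$. For $h<\nu/4$, the values of $q_t$ at $x\pm\nu\theta/4$ differ by $t\nu/(16L)$. This proves (ii). ∎

### S5 Proof of Theorem 3

Write $s=d_+$ and $\hat d=d(\tau;x,\hat\gamma)$. Uniformly, $\hat d-d=O_P(n^{-1/2})$. The function $\psi_n$ is $w_n^\alpha$-Lipschitz and satisfies $\psi_n(\lambda u)\le\lambda^{r/(2r+1)}\psi_n(u)$ for $\lambda\le1$. Hence

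$$
\psi_n(\hat s)\le(b_n'/b_n)^{r/(2r+1)}n^{-1/2}+w_n^\alpha|\hat s-s|=o_P(n^{-1/2}).
$$

Together with (2.6), this proves (2.8).

Since $b_n\to0$, Hölder continuity of $\partial_sq_s$ gives

$$
q_{\hat s}(x)-q_s(x)=(\hat d_+-d_+)\{1/f(0\mid x)+o_P(1)\}.
$$

Taylor expansion gives $\sqrt n(\hat d-d)=(1-d)\xi_n(x)+o_P(1)$, uniformly. Where $d\ge-n^{-1/4}$, the factor $1-d$ tends to one uniformly, and (2.9) follows. Where $d<-n^{-1/4}$, the left side and the leading term of (2.9) both vanish identically, with probability tending to one.

The stated limits follow from the usual logistic limit $\sqrt n(\hat\gamma-\gamma)\xrightarrow{d}N(0,D^{-1})$. ∎

### S6 Proofs of Theorem 4 and Corollary 1

We drop the subscript $n$ from $s$, $h$, $\varsigma$ and $\omega$. The hypotheses imply $h\to0$, $n^{-1/2}=o(\varsigma)$ and $\varsigma=o(s)$.

*The pilot direction.* With probability tending to one, $\hat s$ exceeds the half-sample value of $w_n$. In S3 we then have $w_*=\hat s$, and the pilot mesh is at least $h_*$. The argument for (S10) gives

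$$
\varepsilon:=\sup_{B(x,\nu)}|\check g-q_s|=O_P\{\psi_n(s)+n^{-1/2}\}=o_P(s).
$$

Write $\beta_s=(\beta_s^\top\check\theta_1)\check\theta_1+\delta\vartheta$, where $\delta\ge0$ and $\vartheta$ is a unit vector orthogonal to $\check\theta_1$. The function $\check g$ is constant in the direction $\vartheta$. Comparing the points $x+u\beta_s$ and $x+u\beta_s+v\vartheta$ gives

$$
|G_s(x^\top\beta_s+u+v\delta)-G_s(x^\top\beta_s+u)|\le2\varepsilon\qquad(|u|\le\nu/4,\ |v|\le\nu/2).
$$

If $\delta>0$, any two points of $[-\nu/4,\nu/4]$ are joined by at most $2/\delta$ such steps. Hence $\omega\delta\le4\varepsilon$.

So either $q_s$ is constant on $R_n\subset B(x,\nu/4)$, or $\delta=O_P(h)$. In the second case $|\beta_s^\top(z-x)|\le h+\delta=O_P(h)$ on $R_n$. In both cases, Taylor expansion at $x$ provides a vector $b^*$ with

$$
b_1^*=q_s(x),\qquad \max_i|Z_i^\top b^*-q_s(x_i)|=O_P(h^r). \tag{S11}
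$$

*The design matrices.* Let $\mathcal F$ be generated by the first half-sample and all $(x_i,\mathbf 1\{y_i>0\})$. The quantities $\hat s$, $\check g$, $R_n$, $Z_i$ and $b^*$ are $\mathcal F$-measurable. Given $\mathcal F$, the responses used in the refit are independent with laws $F(\cdot\mid x_i)$.

Lemma 1(b) is uniform over boxes, so it applies to the second half-sample and the sub-boxes of $R_n$. Writing monomials as averages of box indicators, as in S2, gives

$$
V=\lceil n/2\rceil\int_{R_n}\mu ZZ^\top+O_P(\sqrt{nh\ell}+\ell).
$$

With probability tending to one, the eigenvalues of $V/(nh)$ therefore lie in $[c,C]$. The same holds for $H/(nh)$, where $H=\sum f(q_s(x_i)\mid x_i)Z_iZ_i^\top$.

*Linear expansion.* Put $\epsilon_i=y_i-Z_i^\top b^*$. The identity of Knight (1998) gives

$$
\frac1s\sum\{\rho_{\hat s}(\epsilon_i-\varsigma Z_i^\top u)-\rho_{\hat s}(\epsilon_i)\}
=-u^\top W+\frac1s\sum\int_0^{\varsigma Z_i^\top u}\big[\mathbf 1\{\epsilon_i\le v\}-\mathbf 1\{\epsilon_i\le0\}\big]dv,
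$$

where $W=(nhs)^{-1/2}\sum Z_i(\hat s-\mathbf 1\{\epsilon_i\le0\})$.

Let $u$ be bounded and $\mathcal F$-measurable. The integrals involve the density only within $O_P(\varsigma)=o_P(s)$ of $q_s(x_i)$, where (1.2) applies. The last sum thus has conditional mean $u^\top Hu/(2nh)+o_P(1)$. Its terms are non-negative and at most $C|u|\varsigma/s$, so its conditional variance is $o_P(1)$.

Now replace $\hat s-\mathbf 1\{\epsilon_i\le0\}$ in $W$ by $s-\mathbf 1\{y_i\le q_s(x_i)\}$. By (S11), the change has conditional mean $O_P\{(h^r+n^{-1/2})/\varsigma\}$ and conditional variance $O_P(h^r/s)=o_P(1)$. In particular, $W=O_P(1)$.

We use the Basic Corollary of Hjort and Pollard (1993). It states that if convex random functions equal $\frac12|v|^2-v^\top U_n+o_P(1)$ for each $v$, with $U_n=O_P(1)$, then their minimizers equal $U_n+o_P(1)$. Applying it with $u=\{H/(nh)\}^{-1/2}v$ gives

$$
\check Q_Y-Q_Y=\Big(H^{-1}\sum Z_i\big[s-\mathbf 1\{y_i\le q_s(x_i)\}\big]\Big)_1+O_P(h^r)+o_P(\varsigma).
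$$

Given $\mathcal F$, the leading term is a sum of independent centred variables. Its variance is $\sigma^2=s(1-s)(H^{-1}VH^{-1})_{11}\asymp\varsigma^2$, and each summand is at most $C/(nh)=o(\varsigma)$ in absolute value. This proves the rate. When $h^r=o(\varsigma)$, Lindeberg's theorem gives the normal limit with $\sigma$ in place of $\hat\sigma$.

*The variance estimator.* Since $\varepsilon+\hat s/\ell=o_P(s)$, condition (1.2) gives $\mathbb E(\hat H\mid\mathcal F)=H+o_P(nh)$. Each entry of $\hat H$ has conditional variance $O_P(nh\ell/s)=o_P\{(nh)^2\}$. Hence $\hat\sigma/\sigma\to1$ in probability, which proves Theorem 4.

*The corollary.* Let $h_0=(s/n)^{1/(2r+1)}$. Then $h^r/\varsigma=(h/h_0)^{r+1/2}$, so $h=h_0$ and $h=h_0/\ell$ meet the respective bias conditions.

In case (a), $s$ and $\omega$ are fixed, and $r>1$ gives $\psi_n(s)+n^{-1/2}=o(h_0/\ell)$. The remaining conditions are immediate.

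In case (b), $h_0/s=(ns^{2r})^{-1/(2r+1)}\to0$. Also $w_n=o(s)$, because $r/(3r+2)>1/(2r)$ for $r>2$. For large $n$, we have $nh_0s\ge h_0^{2-2r}$, which grows at least as a power of $n$. Finally,

$$
\psi_n(s)+n^{-1/2}\le2\ell h_0^r=o(h_0^2/\ell)=o(\omega h_0/\ell).
$$

Theorem 4 therefore applies to both bandwidths. ∎
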